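# Two-Reset Frequency Responses over a Whole Band from One Fixed Shaping Filter: Existence with a Dwell Time and an Obstruction without It

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-loop describing functions for reset control systems assume that a sinusoidal input produces a unique steady state with two resets per cycle. An anti-notch trigger has been proposed to enforce the two resets, but it must be tuned to the input frequency. This paper asks whether one fixed linear shaping filter can serve a whole band. We consider any compact family of loops that are stable both without resets and under periodic resets at the frequencies of the band, and whose base-linear sensitivity does not vanish there. For every positive dwell time shorter than the shortest half-period, one rational filter gives all these loops an exponentially stable two-reset response at every frequency of the band. The reset phase can be prescribed to any accuracy, and all harmonics have a closed form in that phase. With the filter initially at rest, the response attracts any prescribed bounded set of initial states. It attracts all solutions if the loops are uniformly stable under every reset sequence that respects the dwell time. For a known loop, a finite impulse response filter gives global convergence if and only if one matrix is Schur. Finally, the dwell time cannot be removed: for every frequency interval, however narrow, there is a compact family of loops on which every stable rational filter then fails.

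## 1. Introduction

This paper studies when a fixed reset controller has a two-reset frequency response. Reset control began with the Clegg integrator [2], whose describing function has less phase lag than a linear integrator. In open loop, the reset instants are known from the input. The steady state then exists under an eigenvalue condition, and its harmonics can be computed [3, 4].

In closed loop, each reset changes the signal that triggers the later ones. Zhang, Kaczmarek and HosseinNia [1] write the response as a base-linear part plus filtered pulses. From this they derive closed-loop higher-order sinusoidal-input describing functions (HOSIDFs). They assume convergence, and they assume two resets per cycle, at the zeros of the first harmonic of the error. Their experiments show that the second assumption can fail. To enforce it they introduce the Two-Reset Control System, in which an anti-notch filter generates the trigger. That filter is tuned to the input frequency, so each point of the resulting Bode plot belongs to a different controller.

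Later work extends the formulas to general shaping filters under the same type of assumption [5]. It also gives an approximate test for multiple resets, together with a filter that reduces harmonics [6]. Convergence is usually taken from a result in [7], based on the $H_\beta$ condition [8]. That result does not determine the number of resets and, as noted in [9], does not cover shaping filters. We do not use it. We know of no earlier theorem that guarantees a convergent two-reset response over an arbitrary band with one filter.

The filters constructed here do not try to suppress harmonics. Between two resets, the error is a forced sinusoid plus free modes of the base-linear system. We remove the free modes, and a dwell time hides the short transient of the filter itself. The contributions are as follows.

1. Theorem 1 (Section 3) treats a known loop. With a finite impulse response (FIR) trigger, global convergence reduces to an eigenvalue test, as in open loop.
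2. Theorem 2 (Section 4) is the main result. It constructs one rational filter from norm and decay bounds alone, independently of the plant and its order. It covers sinusoids, and multi-sine inputs whose filtered base-linear error has well-separated, uniformly simple zeros. Corollary 2 realizes the first-harmonic response of [1], to any accuracy, over a band.
3. Theorem 3 (Section 5) shows that without a dwell time no filter has this property for all such families, on any interval.

Section 6 gives a case study, and Section 7 concludes. The proofs are in the appendices.

Several ingredients are borrowed. The pulse description is from [1, 10]. Dwell times are the standard way to regularize reset systems [11]. Annihilating the modes of a system by a finite-memory filter is the parity-relation idea of fault detection [12], which was extended to uncertain models in [13]. The sampled characteristic equation in Appendix E follows Tsypkin's method for relay systems [14].

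## 2. Background and Problem Statement

### 2.1. The Reset Control System

A *loop* is a tuple $(A,B,C,D,J)$ describing

$$
\dot x=Ax+Br,\qquad e=Cx+Dr,\qquad x(t_k^+)=Jx(t_k^-). \tag{1}
$$

Here $x$ collects the plant and controller states, $r$ is a scalar reference or disturbance, and $e$ is the error. The system of [1] has $J=\operatorname{diag}(A_\rho,I)$. We allow any number of reset states. The base-linear sensitivity is

$$
\mathcal S_{bl}(\omega)=C(j\omega I-A)^{-1}B+D .
$$

The trigger is $e_s=\mathcal C_s e$, where the shaping filter $\mathcal C_s$ is linear, time-invariant and never reset. We write $X$ for the joint state of the loop and the filter.

Fix a dwell time $\tau\ge0$. An instant $t$ is *active* if no reset has occurred in $(t-\tau,t)$. Reset instants are distinct, have no finite accumulation point, and obey two rules:

- Each reset instant $t_k$ is active, and $e_s(t_k^-)=0$.
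- The trigger does not take both signs on an open interval of active instants that contains no reset.

For $\tau>0$, resetting at the first active sign change gives a solution for all future time. Our results hold for every solution allowed by the two rules.

A *schedule* $\mathbf t$ is a prescribed set of reset instants. Let $\Phi_{\mathbf t}(t,s)$ be the transition matrix of (1) under this schedule. The schedule is *$(L,\alpha)$-stabilizing* if

$$
\|\Phi_{\mathbf t}(t,s)\|\le Le^{-\alpha(t-s)}\qquad (t\ge s).
$$

### 2.2. Steady States and Convergence

Let $r=\sin\omega t$ and $h=\pi/\omega$. Solutions scale with the input, so the unit amplitude is only a normalization.

A *two-reset response* is a solution $X^*$ on $\mathbb R$ with $X^*(t+h)=-X^*(t)$ and one reset per half-period. Its *reset phase* $\theta$ is defined by $t_k=(k\pi-\theta)/\omega$. If a $2h$-periodic solution attracts all solutions, it must have this symmetry, because $-X^*(t+h)$ is also a solution.

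The response is *stable* if the following holds at some instant $T$ with $e_s^*(T)\ne0$ and no reset in $[T-\tau,T]$. There are $M>0$ and $\lambda<1$ such that all solutions starting near $X^*(T)$, with the dwell time expired, satisfy

$$
|X(T+2kh)-X^*(T)|\le M\lambda^k|X(T)-X^*(T)|,\qquad k\ge0 .
$$

For any input, a solution *converges* to a solution $X^*$ if two things hold. Eventually its resets $t_i$ are paired with the resets $t_i^*$ of $X^*$, and $|t_i-t_i^*|$ decays exponentially. Also, $|X(t)-X^*(t)|$ decays exponentially outside the intervals between $t_i$ and $t_i^*$.

### 2.3. Problem Statement

Let $\Omega=[\omega_1,\omega_2]$, with $0<\omega_1<\omega_2$. We seek one filter $\mathcal C_s$ that gives a stable and attracting two-reset response at every $\omega\in\Omega$. The filter should also tolerate plant uncertainty and let the designer choose the reset phase.

## 3. The Frequency Response of a Known Loop

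We first record the response to a periodic schedule. This is the calculation of [1, 3], applied to the closed-loop matrices.

**Lemma 1 (The harmonics for a given reset phase).** Suppose that $A$ has no imaginary eigenvalue and that $e^{Ah}J$ is Schur. Define

$$
\hat a=(J-I)(I+e^{Ah}J)^{-1}(I+e^{Ah})(j\omega I-A)^{-1}B .
$$

For $r=\sin\omega t$ and resets at $(k\pi-\theta)/\omega$, the steady-state error is $e=\operatorname{Im}\sum_{n\text{ odd}}\mathcal S_ne^{jn\omega t}$, where $n\ge1$ and

$$
\mathcal S_n(\omega,\theta)=\delta_{n1}\mathcal S_{bl}(\omega)+\frac{2j\omega}{\pi}e^{jn\theta}\,C(jn\omega I-A)^{-1}\operatorname{Im}(\hat a e^{-j\theta}). \tag{2}
$$

The first harmonic vanishes at the reset instants if and only if $\operatorname{Im}(\Lambda e^{-j\theta})=0$, where

$$
\Lambda(\omega)=\mathcal S_{bl}(\omega)+\frac{2\omega}{\pi}\operatorname{Re}\!\left[C(j\omega I-A)^{-1}\right]\hat a. \tag{3}
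$$

*Proof.* See Appendix A.

Thus, when $\Lambda\ne0$, the steady state assumed in [1] is (2) with $\theta=\angle\Lambda$.

Let $\chi(s)=\det(sI-A)$, and define the polynomial $\mathsf n(s)=\chi(s)[C(sI-A)^{-1}B+D]$. Let $W$ be smooth with support in $(0,\tau)$, and let $\hat W$ be its Laplace transform. Then

$$
\mathcal C_s(s)=\chi(s)\hat W(s) \tag{4}
$$

is an FIR filter with impulse response $\chi(d/dt)W$. Its state is the past of $e$ over a time $\tau$.

**Theorem 1 (An exact test for a known loop).** Let $\tau>0$ and use the filter (4). No stability assumption is made on $A$. Let $0<\omega<\pi/\tau$, with $\hat W(j\omega)\mathsf n(j\omega)\ne0$.

(a) Later than $2\tau$ after its start, every solution resets exactly at the zeros of $\sin(\omega t+\theta)$, where $\theta=\angle[\hat W(j\omega)\mathsf n(j\omega)]$.

(b) All solutions converge to one two-reset response if and only if $e^{Ah}J$ is Schur.

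(c) If $W\ge0$ is nonzero and symmetric about $\tau/2$, then $\hat W(j\omega)\ne0$ for all $\omega<\pi/\tau$. If $\omega_2<\pi/\tau$ and $\mathsf n(j\omega)\ne0$ on $\Omega$, another choice of $W$ makes $\theta$ uniformly as close as desired to any continuous function on $\Omega$.

*Proof.* See Appendix B.

Part (b) is the closed-loop counterpart of the open-loop condition in [3]. The filter (4), however, requires the exact poles of the loop.

## 4. One Shaping Filter for a Family of Loops

This section replaces the exact poles by bounds. Fix a continuous function $F:\Omega\to\mathbb C$, which is the desired response of the filter on the band. Fix also positive numbers $\tau,L,\alpha,\sigma$.

**Assumption 1.** The norms of $A,B,C,D,J$ are at most $L$, and $\|e^{At}\|\le Le^{-\alpha t}$ for $t\ge0$. The order of the loop is arbitrary.

**Assumption 2.** The input is a finite sum $r=\operatorname{Im}\sum_pR_pe^{j\nu_pt}$, with $\nu_p\in\Omega$ and $\sum_p|R_p|\le1$. The *target signal*

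$$
z(t)=\operatorname{Im}\sum\nolimits_pF(\nu_p)\mathcal S_{bl}(\nu_p)R_pe^{j\nu_pt}
$$

satisfies $|z|+|\dot z|\ge\sigma$ everywhere. Its zeros $\bar t_i$ are at least $\tau+\sigma$ apart and form an $(L,\alpha)$-stabilizing schedule.

For $F=1$, the target signal is the steady-state error of the base-linear system.

**Lemma 2 (A filter that removes the free modes).** For every $\eta>0$ there is a filter

$$
\mathcal C_s(s)=\frac{q(s)}{(1+s/N)^{\deg q+2}}, \tag{5}
$$

with $q$ a real polynomial and $N>2L+2$, such that $|\mathcal C_s(j\omega)-F(\omega)|\le\eta$ on $\Omega$ and

$$
|c_s(t)|+|g(t)|+|\dot g(t)|\le\eta e^{-\alpha t/2},\qquad t\ge\tau, \tag{6}
$$

for every loop satisfying Assumption 1. Here $c_s$ and $g$ are the impulse responses of $\mathcal C_s(s)$ and $\mathcal C_s(s)C(sI-A)^{-1}$.

*Proof.* See Appendix C.

**Theorem 2 (One filter for all loops and inputs in the class).** For all $\rho,\varepsilon>0$ there is a filter (5), depending only on $\Omega,F,\tau,L,\alpha,\sigma,\rho,\varepsilon$, such that the following hold whenever Assumptions 1 and 2 are met.

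(a) There is a bounded solution $X^*$ on $\mathbb R$ with exactly one reset $t_i^*$ for each zero $\bar t_i$, and $|t_i^*-\bar t_i|\le\varepsilon$. If $r$ is periodic, so is $X^*$. If $r=\sin\omega t$, then $X^*$ is a stable two-reset response.

(b) Every solution that starts with $|x|\le\rho$ and the filter at rest converges to $X^*$.

(c) If every schedule with gaps at least $\tau$ is $(L,\alpha)$-stabilizing, then every solution converges to $X^*$.

*Proof.* See Appendix D.

The hypothesis of (c) holds for some $L,\alpha$ if there is $P>0$ with $A^TP+PA<0$ and $J^TPJ\le P$.

**Corollary 1 (The frequency response on a band).** Let $0<\tau<\pi/\omega_2$, and let $F$ have no zero. Consider a compact set of pairs (loop, $\omega$), with loops of one order and $\omega\in\Omega$. Suppose that on this set $A$ is Hurwitz, $e^{Ah}J$ is Schur and $\mathcal S_{bl}(\omega)\ne0$.

Then, for all $\rho,\varepsilon>0$, one rational filter gives every pair a stable two-reset response. Its phase $\theta^*$ is within $\varepsilon$ of $\angle(F\mathcal S_{bl})$, and its harmonics are exactly $\mathcal S_n(\omega,\theta^*)$. It attracts the solutions in Theorem 2(b). It attracts all solutions if the hypothesis of Theorem 2(c) holds with common constants.

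*Proof.* The target signal is a sinusoid with zeros $h$ apart. Compactness supplies common constants $L,\alpha,\sigma$. Apply Theorem 2 and Lemma 1. ∎

**Corollary 2 (First-harmonic triggering on a band).** Let $0<\tau<\pi/\omega_2$. Suppose that a loop satisfies the hypotheses of Lemma 1, and $\mathcal S_{bl}\Lambda\ne0$, throughout $\Omega$. For every $\varepsilon>0$, one FIR filter makes all solutions converge, at each $\omega\in\Omega$, to a two-reset response whose harmonics $\mathcal S_n$ satisfy

$$
\sup_n\left|\mathcal S_n-\mathcal S_n(\omega,\angle\Lambda(\omega))\right|\le\varepsilon .
$$

If $A$ is Hurwitz, a rational filter achieves the same accuracy, with convergence as in Corollary 1.

*Proof.* Since $\|(jn\omega I-A)^{-1}\|=O(1/n)$, the derivative of (2) in $\theta$ is bounded uniformly in $n$ and $\omega$. Use Theorem 1(c), or Corollary 1 with $F=\Lambda/\mathcal S_{bl}$. ∎

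## 5. The Limitation without a Dwell Time

The dwell time in Corollary 1 may be arbitrarily short. We now show that it cannot be zero. Let $\mathcal F_Q$ consist of the loops

$$
\dot x_1=-\kappa x_1+r,\qquad x_1(t_k^+)=0,\qquad e=r-G(s)x_1, \tag{7}
$$

where $\kappa\in\{1,2\}$ and $G(s)=\mathsf p(s)/(s+1)^{11}$. The polynomial $\mathsf p$ has degree at most $10$ and real coefficients of modulus at most $Q$. We realize $G$ with fixed state and input matrices, so the family is compact.

These loops occur in the architecture of [1], with one reset state. Take $G$ as the plant, and let the controller drive $x_1$ by $e+\hat y$, where $\hat y=Gx_1$ is an internal copy. When the two copies of $G$ have equal states, this gives (7).

Under every schedule, the unforced $x_1$ decays at least as fast as $e^{-t}$. Hence all schedules are $(L,\frac12)$-stabilizing for some $L=L(Q)$.

**Theorem 3 (No filter serves an interval when $\tau=0$).** For every interval $\Omega$ there is $Q$ with the following property. Let $\tau=0$, and let $\mathcal C_s$ be any stable proper rational filter. Then there are a loop in $\mathcal F_Q$ and a frequency $\omega\in\Omega$, with $\mathcal S_{bl}(\omega)=1$, for which no stable two-reset response exists.

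*Proof.* See Appendix E.

By Corollary 1, for every $\tau\in(0,\pi/\omega_2)$ one filter gives all these pairs a stable, globally attracting two-reset response.

Theorem 3 imposes no requirement on the reset phase and no bound on the filter order. Its proof shows why an anti-notch cannot be widened into a pass band for this family. Two resets per cycle force the filter to suppress the odd harmonics of the band. The filter still passes other frequencies within the band, and some plant closes a timing loop through one of them that is not exponentially stable.

## 6. Case Study: A Clegg Integrator with an Uncertain Plant

Consider a Clegg integrator and the plant $k/(s+2)$:

$$
\dot x_1=r-y,\qquad \dot y=-2y+kx_1,\qquad x_1(t_k^+)=0,\qquad e=r-y .
$$

For $k=1$, $\mathcal C_s=1$ and $\tau<1$, no two-reset response exists at small $\omega$. To see this, suppose that one exists. The transient remaining after a half-period is $O(he^{-h})$, and $\mathcal S_{bl}=2j\omega+O(\omega^2)$. One reset therefore occurs at $\omega t_0=\pi/2+O(\omega)$, with $x_1(t_0^-)=2+O(\omega)$. It adds $(2+O(\omega))ue^{-u}$ to $e(t_0+u)$. Thus $e(t_0+1)>0$, whereas $e(t_0+h/2)=-2\omega+O(\omega^2)<0$. This forces an extra reset.

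Now use the filter (4), with $\chi=(s+1)^2$ and a symmetric $W\ge0$. Here $\mathsf n=s(s+2)$, and the eigenvalues of $e^{Ah}J$ are $0$ and $(1-h)e^{-h}$. By Theorem 1, all solutions converge to a two-reset response at every frequency $0<\omega<\pi/\tau$.

Finally, let $k$ range over any compact interval in $(0,\infty)$. The function $V=kx_1^2+y^2$ does not increase at resets and satisfies $\dot V=-4y^2$ along the unforced flow. By observability and compactness, it decreases by a fixed factor over any flow interval of length $\tau>0$. Corollary 1 therefore gives one rational filter with global convergence for all these gains, on any band with $\omega_2<\pi/\tau$.

## 7. Conclusion

For the loops of Corollary 1, convergence and the two-reset property can be obtained from one fixed linear filter and an arbitrarily short dwell time. The closed-loop HOSIDFs then describe a single controller over the whole band. Without a dwell time, the corresponding statement is false on every frequency interval.

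These are existence results. The filters may have high order and very large gain outside the band, and we have not analysed their sensitivity to noise. Global convergence with the rational filter needs the additional hypothesis of Theorem 2(c). Theorem 3 concerns a family of loops and does not exclude a successful design for an individual loop.

## Appendix A. Proof for Lemma 1

The base-linear periodic solution is $x_{bl}=\operatorname{Im}[(j\omega I-A)^{-1}Be^{j\omega t}]$. Put $b=x_{bl}(t_0)$. In steady state, $x(t_k^-)=(-1)^kx^-$. The difference $x-x_{bl}$ flows freely between resets, so

$$
e^{Ah}(Jx^--b)=-(x^--b).
$$

Solving for $x^-$ shows that the jump at $t_k$ is $(-1)^ka$, with $a=\operatorname{Im}(\hat ae^{-j\theta})$. Hence $x-x_{bl}$ is the periodic response of $(sI-A)^{-1}a$ to

$$
\sum_k(-1)^k\delta(t-t_k)=\frac{2\omega}{\pi}\sum_{n\text{ odd}}\cos n(\omega t+\theta).
$$

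This gives (2). Direct substitution gives $\operatorname{Im}(\mathcal S_1e^{-j\theta})=\operatorname{Im}(\Lambda e^{-j\theta})$. ∎

## Appendix B. Proof for Theorem 1

Between resets, the Cayley–Hamilton theorem gives $\chi(d/dt)e=\mathsf n(d/dt)r$. Let $t$ be active and at least $\tau$ after the start. The interval $(t-\tau,t)$ contains no reset, so integration by parts gives

$$
e_s(t)=\int_0^\tau W(u)\,[\chi(d/dt)e](t-u)\,du=\operatorname{Im}\left[\hat W(j\omega)\mathsf n(j\omega)e^{j\omega t}\right].
$$

From then on, resets occur only at zeros of this sinusoid. These zeros are $h>\tau$ apart. Each zero later than $2\tau$ after the start is therefore approached through active instants and forces a reset. This proves (a).

The vectors $(-1)^kx(t_k^-)$ then obey a time-invariant affine recursion with matrix $-e^{Ah}J$. If it is Schur, they converge to its unique fixed point, which defines a two-reset response. Conversely, any state can be prescribed just before a zero, with the filter memory supplied by the backward flow. All these solutions share their reset instants. Their differences tend to zero only if the matrix is Schur. This proves (b).

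For a symmetric $W\ge0$ and $\omega\tau<\pi$,

$$
e^{j\omega\tau/2}\hat W(j\omega)=\int_0^\tau W(u)\cos\omega(u-\tau/2)\,du>0 .
$$

Replacing $W$ by $q(d/dt)W$ multiplies $\hat W$ by $q$. By Weierstrass approximation, applied to the even and odd parts of $q$, the function $q(j\omega)$ can approximate any continuous complex function on $\Omega$. This proves (c). ∎

## Appendix C. Proof for Lemma 2

We use Mergelyan's theorem [15, Theorem 20.5]. It states that on a compact set with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials.

Let $\Sigma=\{s:|s|\le L+1,\ \operatorname{Re}s\le-\alpha/2\}$. The spectrum of $A$ lies in its interior. On $\partial\Sigma$,

$$
\|(sI-A)^{-1}\|\le\max(1,2L/\alpha),
$$

by the Neumann series on the arc and the Laplace integral on the vertical segment.

The set $\Sigma\cup j\Omega\cup(-j\Omega)$ has connected complement. For any $\eta'>0$ there is thus a polynomial $q$ with $|q|\le\eta'$ on $\Sigma$ and $|q(\pm j\omega)-F^\pm(\omega)|\le\eta'$ on $\Omega$, where $F^+=F$ and $F^-=\overline F$. Averaging with $\overline{q(\bar s)}$ makes its coefficients real. With $q$ fixed, the filter (5) tends to $q$ uniformly on compact sets as $N\to\infty$.

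For $t>0$,

$$
g(t)=\frac1{2\pi j}\left(\oint_{\partial\Sigma}+\oint_{|s+N|=N/2}\right)e^{st}\,\mathcal C_s(s)\,C(sI-A)^{-1}\,ds .
$$

For large $N$, the first integral and its time derivative are at most $K\eta'e^{-\alpha t/2}$, where $K$ depends only on $L$ and $\alpha$.

On the circle the resolvent has norm at most $1$. The second integral and its derivative are therefore at most $K_qN^{\deg q+2}e^{-Nt/2}$, where $K_q$ depends only on $q$ and $L$. The same bound holds for $c_s$. Choose $\eta'$ small and then $N$ large. ∎

## Appendix D. Proof for Theorem 2

Put $\beta=\alpha/2$. The letter $K$ denotes constants that depend only on $\Omega,F,\tau,L,\alpha,\sigma$. Constants $M$ may also depend on the filter and the loop. We first choose a window half-width $\delta$, and then apply Lemma 2 with $\eta$ small in terms of $\delta$ and $\rho$.

**Step 1. Windows.** We have $|\ddot z|\le K$. Choose $\delta\le\min(1,\varepsilon)$ with $2\delta<\min(\tau,\sigma)$ and $\delta\sup|\ddot z|\le\sigma/4$. Define the windows

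$$
I_i=[s_i,u_i]=[\bar t_i-\delta,\bar t_i+\delta].
$$

On each window $|\dot z|\ge3\sigma/4$, so $z$ has opposite signs at the endpoints. Outside the interiors of the windows,

$$
|z|\ge\sigma\delta/4. \tag{D.1}
$$

Indeed, if $|z(t)|<\sigma\delta/4$, then $|\dot z|\ge\sigma/2$ on $[t-\delta,t+\delta]$, and $z$ has a zero within $\delta/2$ of $t$.

Consecutive windows are more than $\tau$ apart. Call $T$ *quiet* if $[T-\tau,T]$ meets no window. Every interval of length $3\tau$ contains $[T-\tau,T]$ for some quiet $T$.

**Step 2. Nearby schedules are stabilizing.** Let $\mathcal T=\prod_iI_i$ be the set of schedules with one reset in each window. For $\mathbf t\in\mathcal T$, the matrix $\Phi_{\mathbf t}(u_i,s_i)$ differs by at most $K\delta$ from its value for the nominal schedule $\{\bar t_i\}$.

Expand the product of transition matrices in these differences. For $s\le t$ outside the windows, this gives

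$$
\|\Phi_{\mathbf t}(t,s)\|\le Le^{-\alpha(t-s)}(1+K\delta)^{1+(t-s)/\tau}.
$$

After decreasing $\delta$, we obtain, for all $t\ge s$,

$$
\|\Phi_{\mathbf t}(t,s)\|\le Ke^{-\beta(t-s)}. \tag{D.2}
$$

**Step 3. The pulse representation.** Let $X_{bl}$ be the bounded base-linear solution, with error $e_{bl}$ and trigger $z_{bl}$. Lemma 2 gives $|z_{bl}-z|+|\dot z_{bl}-\dot z|\le K\eta$. For a trajectory starting at $t_0$,

$$
e_s(t)=z_{bl}(t)+n(t)+\sum_{t_0<t_k<t}g(t-t_k)a_k,\qquad a_k=(J-I)x(t_k^-). \tag{D.3}
$$

Here $n$ is the trigger output of the unforced flow from $X(t_0)-X_{bl}(t_0)$. The joint flow decays at least as fast as $Me^{-\beta t}$. At active instants, (6) gives

$$
|e_s(t)-z(t)|\le K\eta+|n(t)|+\eta\sum_{t_0<t_k<t}e^{-\beta(t-t_k)}|a_k|. \tag{D.4}
$$

For a trajectory driven by $\mathbf t\in\mathcal T$, let $f_i$ be the function on $I_i$ obtained from (D.3) by keeping only the pulses from earlier windows. It equals $e_s$ up to the instant $t_i$.

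**Step 4. Comparing two schedules.** Let $X,X'$ be driven by $\mathbf t,\mathbf t'\in\mathcal T$ from a quiet instant $T$, with $|x'|\le K$. Put $d_i=|t_i-t_i'|$ and $\Delta=|X(T)-X'(T)|$.

The passage through a window depends smoothly on the reset instant. Hence

$$
x(u_i)-x'(u_i)=\Phi_{\mathbf t}(u_i,s_i)\,[x(s_i)-x'(s_i)]+w_i,\qquad |w_i|\le Kd_i,
$$

and $|a_i-a_i'|\le K(|x(s_i)-x'(s_i)|+d_i)$. With (D.2), this yields

$$
|a_i-a_i'|\le Ke^{-\beta(\bar t_i-T)}\Delta+K\sum_{l\le i}e^{-\beta(\bar t_i-\bar t_l)}d_l. \tag{D.5}
$$

All sums in this step run over windows after $T$. For $t\in I_i$ and $l<i$, (6) gives

$$
|g(t-t_l)a_l-g(t-t_l')a_l'|\le K\eta e^{-\beta(\bar t_i-\bar t_l)}\big(|a_l-a_l'|+d_l\big).
$$

Sum over $l$ and insert (D.5). The double sum contributes a factor linear in the elapsed time, which we absorb by lowering the rate to $\beta'=3\beta/4$. We obtain

$$
\sup_{I_i}|f_i-f_i'|\le Me^{-\beta'(\bar t_i-T)}\Delta+K\eta\sum_{l<i}e^{-\beta'(\bar t_i-\bar t_l)}d_l. \tag{D.6}
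$$

**Step 5. The steady state.** By (D.2), each $\mathbf t\in\mathcal T$ generates a unique bounded trajectory on $\mathbb R$, with $|x|\le K$. For it, (D.3) holds with $t_0=-\infty$ and $n=0$.

By (6), $f_i$ is within $K\eta$ of $z$ in $C^1(I_i)$. For small $\eta$ we have $|\dot f_i|\ge\sigma/2$, and $f_i$ has exactly one zero $\Psi_i(\mathbf t)$ in $I_i$. Letting $T\to-\infty$ in (D.6) gives

$$
\sup_i|\Psi_i(\mathbf t)-\Psi_i(\mathbf t')|\le K\eta\sup_id_i .
$$

For small $\eta$, the map $\Psi$ is thus a contraction of the complete space $\mathcal T$. Let $\mathbf t^*$ be its fixed point and $X^*$ the corresponding trajectory.

By (D.1) and (D.4), the trigger of $X^*$ has no active zero outside the windows. In $I_i$ its first zero is $t_i^*$, and the rest of the window is inactive. So $X^*$ obeys both reset rules. Uniqueness of the fixed point gives periodicity for periodic $r$, and half-wave symmetry for a sinusoid.

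**Step 6. Locked solutions converge.** Call a solution *locked from* a quiet instant $T$ if, after $T$, it has exactly one reset in each window and no others. Compare it with $X'=X^*$.

Since $f_i(t_i)=f_i^*(t_i^*)=0$ and $|\dot f_i^*|\ge\sigma/2$, we have $d_i\le(2/\sigma)\sup_{I_i}|f_i-f_i^*|$. Put $D_i=\max_{l\le i}d_le^{\beta(\bar t_l-T)/2}$. Then (D.6) gives $D_i\le M\Delta+K\eta D_i$. For small $\eta$,

$$
d_i\le M\Delta e^{-\beta(\bar t_i-T)/2}.
$$

By (D.5), the same bound holds for $|a_i-a_i^*|$. Summing the responses of the joint flow to the jumps gives

$$
|X(t)-X^*(t)|\le M\Delta e^{-\beta(t-T)/2} \tag{D.7}
$$

outside the intervals between $t_i$ and $t_i^*$.

**Step 7. A condition for locking.** Let $\rho_1=K_1(1+\rho)$, where $K_1$ is a sufficiently large constant of type $K$. Suppose that at a quiet instant $T$ the dwell time has expired and $|x(T)|\le\rho_1$. Suppose also that the term $n$ in (D.3), started at $T$, satisfies $|n(t)|\le\sigma\delta/16$ for all $t\ge T$. We claim that the solution is locked from $T$.

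We use induction over the resets. As long as the solution has followed a schedule in $\mathcal T$, (D.2) gives $|a_k|\le K(1+\rho_1)$. For small $\eta$, (D.4) then gives $|e_s-z|<\sigma\delta/4$ at all active instants up to the next reset.

By (D.1), that reset cannot lie outside the windows. The next window is entered with the dwell time expired, and without a reset the trigger would change sign across it. So the window contains a reset. It contains only one, because $2\delta<\tau$. This proves the claim.

**Step 8. The three conclusions.** At a quiet instant, $X^*$ has $|x^*|\le K$, and its restarted term is $n(t)=\sum_{t_l^*<T}g(t-t_l^*)a_l^*$, which is at most $K\eta$ in modulus. All nearby initial states therefore meet the condition of Step 7. Inequality (D.7) gives stability and completes (a).

For (b), the filter is at rest at $t_0$, so

$$
n(t)=g(t-t_0)[x(t_0)-x_{bl}(t_0)]-\int_{-\infty}^{t_0}c_s(t-u)e_{bl}(u)\,du .
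$$

Thus $|n(t)|\le K\eta(1+\rho)$ for $t\ge t_0+\tau$. At most five resets occur up to $t_0+4\tau$, so $|x|\le\rho_1$ on that interval.

Choose a quiet $T$ with $[T-\tau,T]\subset[t_0+\tau,t_0+4\tau]$. By (D.1) and (D.4), no reset occurs in $[T-\tau,T]$. Restarting (D.3) at $T$ adds the earlier pulses to $n$, and by (6) the result is at most $K\eta(1+\rho_1)$. Steps 7 and 6 now give convergence.

For (c), every solution satisfies

$$
|x(t)|\le Le^{-\alpha(t-t_0)}|x(t_0)|+L^2/\alpha .
$$

The right side of (D.4) is therefore at most $K\eta+o(1)$ as $t\to\infty$. The argument for (b) applies at any sufficiently late quiet instant. ∎

## Appendix E. Proof for Theorem 3

In this appendix, $K$ denotes constants that depend only on $\Omega$. Suppose that some filter gives a stable two-reset response for every loop in $\mathcal F_Q$ and every $\omega\in\Omega$ with $G(j\omega)=0$. These are the pairs with $\mathcal S_{bl}(\omega)=1$. We derive a contradiction for large $Q$.

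Taking $G=0$ shows that $c:=\mathcal C_s(j\omega)\ne0$ on $\Omega$. Otherwise the steady-state trigger would vanish identically, contrary to the definition of stability.

**Step 1. The form of a two-reset response.** Let the resets be at $t_k=t_0+kh$. Then $x_1(t_k^-)=(-1)^kb$, where

$$
b=\int_0^he^{-\kappa u}\sin\omega(t_0-u)\,du=\operatorname{Im}(\hat be^{j\omega t_0}),\qquad \hat b=\frac{1+e^{-\kappa h}}{\kappa+j\omega}.
$$

Since $G(j\omega)=0$, the trigger is

$$
e_s(t)=\operatorname{Im}(ce^{j\omega t})+b\,\zeta_G(t-t_0). \tag{E.1}
$$

Here $\zeta_G$ is the periodic response of $\mathcal C_sG/(s+\kappa)$ to $\sum_k(-1)^k\delta(t-kh)$. It is continuous, linear in $G$, and has no first harmonic. For odd $n\ge3$, its $n$-th harmonic has amplitude

$$
\frac{2\omega}{\pi}\,\frac{|\mathcal C_s(jn\omega)G(jn\omega)|}{|\kappa+jn\omega|}. \tag{E.2}
$$

**Step 2. Two resets force harmonic suppression.** We use an inequality of the type known for typically real functions [16]. If $f\ge0$ on $(0,\pi)$ and $Z_n=\int_0^\pi f(\varphi)e^{-jn\varphi}d\varphi$, then

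$$
|Z_n|\le n|Z_1|\qquad\text{for odd }n. \tag{E.3}
$$

Indeed, $|e^{-jn\varphi}-e^{-j\varphi}|=2|\sin\frac{(n-1)\varphi}{2}|\le(n-1)\sin\varphi$. Hence $|Z_n-Z_1|\le(n-1)|\operatorname{Im}Z_1|$.

Fix $\omega\in\Omega$ and a zero $t_0$ of $\operatorname{Im}(ce^{j\omega t})$. The values of $\hat b$ for $\kappa=1$ and $\kappa=2$ are linearly independent over $\mathbb R$. For one of them, therefore, $|b|\ge1/K$. Fix that $\kappa$.

The two-dimensional space of transfer functions

$$
G(s)=\frac{(g_0+g_1s)(s^2+\omega^2)}{(s+1)^4}
$$

contains a nonzero element with $\zeta_G(0)=0$. Scale it so that the largest coefficient of $\mathsf p$ has modulus $Q$. Then $|G(jn\omega)|\ge Q/(Kn^2)$ for odd $n\ge3$.

By (E.1), the two-reset response of this loop must reset at $t_0+kh$. Its trigger has one sign between resets, and its first harmonic has amplitude $|c|$. Combining (E.2) and (E.3) gives

$$
|\mathcal C_s(jn\omega)|\le\frac{Kn^4}{Q}\,|\mathcal C_s(j\omega)|,\qquad \omega\in\Omega,\quad n\ge3\text{ odd}. \tag{E.4}
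$$

**Step 3. A second set of plants.** Scaling the filter does not change the resets. We may therefore assume that $\max_\Omega|\mathcal C_s(j\,\cdot)|=1$, attained at $\nu$. Let $\nu'$ be an endpoint of $\Omega$ farthest from $\nu$, and set $\omega=(\nu+\nu')/2$ and $\kappa=1$. For $w\in\mathbb C$, define

$$
G_w(s)=\frac{(g_0+g_1s)(s^2+\omega^2)(s^2+\nu'^2)}{(s+1)^{11}},
$$

where the real numbers $g_0,g_1$ are determined by $G_w(j\nu)=w$. Since $|\nu-\omega|\ge(\omega_2-\omega_1)/4$, we have $|g_0|+|g_1|\le K|w|$. Consequently $|G_w(j\xi)|\le K|w|(1+|\xi|)^{-6}$ for real $\xi$.

We restrict to $|w|\le w_*$, where $w_*$ is chosen in Step 5 and depends only on $\Omega$. For large $Q$, all these loops belong to $\mathcal F_Q$. By (E.2) and (E.4),

$$
|\zeta_{G_w}|+|\dot\zeta_{G_w}|\le K|c|\,w_*/Q .
$$

The reset condition in (E.1) reads

$$
\operatorname{Im}\left[(c+\hat b\,\zeta_{G_w}(0))e^{j\omega t_0}\right]=0 .
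$$

For large $Q$, it determines $t_0$ uniquely modulo $h$, and $t_0$ can be chosen continuous in $w$. So there is only one candidate for the two-reset response.

Its trigger is $C^1$-close to a sinusoid and has only the simple zeros $t_k$. The slope $v=\dot e_s(t_0)$ satisfies $0<|v|\le2\omega$. Resets change neither $e_s$ nor $\dot e_s$, so the period map is continuously differentiable near this solution.

**Step 4. The characteristic equation.** Perturb the $k$-th reset instant by $(-1)^k\mu_k$. To first order, $x_1$ changes by $\sum_k\mu_k\phi(t-t_k)$, where

$$
\phi(t)=b\,\delta(t)-r(t_0)e^{-t}\mathbf 1_{(0,h)}(t),\qquad
\hat\phi(\xi)=b-r(t_0)\int_0^he^{-(1+j\xi)t}dt .
$$

The impulse accounts for the postponed reset, and the second term for the later restart of $x_1$. The trigger changes by $\delta e_s$, obtained by passing this variation through $-\mathcal C_sG_w$. The linearized reset condition is $v\mu_k+\delta e_s(t_k)=0$.

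By Poisson summation, $\mu_k=e^{j\nu kh}$ satisfies this condition if and only if

$$
hv=\sum_{l\in\mathbb Z}\mathcal C_s(j\nu_l)\,G_w(j\nu_l)\,\hat\phi(\nu_l),\qquad \nu_l=\nu+2l\omega. \tag{E.5}
$$

The summation formula applies because the underlying impulse response is continuous and exponentially decaying, with transform $O(|\xi|^{-6})$.

If (E.5) holds, the associated bounded variation of the state is multiplied by $e^{2j\nu h}$ in each period. It is nonzero, because it moves the reset instants. The derivative of the period map then has an eigenvalue of modulus one, so the response is not stable. It remains to choose $w$ satisfying (E.5).

**Step 5. Solving the characteristic equation.** We have $\int_0^he^{-t}\sin\nu t\,dt>0$, because the weight is positive and strictly decreasing. Thus $\hat\phi(\nu)=0$ would imply $r(t_0)=b=0$. This is impossible: if $r(t_0)=0$, the integrand defining $b$ has one sign. By compactness, $|\hat\phi(\nu)|\ge\phi_0>0$, with $\phi_0$ depending only on $\Omega$. Also $|\hat\phi|\le K$ everywhere. Set $w_*=4\pi/\phi_0$.

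The term $l=-1$ in (E.5) vanishes, since $\nu_{-1}=-\nu'$. The other terms with $l\ne0$ lie at odd multiples of frequencies in $\Omega$:

$$
\nu_l=(2l+1)\,\frac{\nu+2l\omega}{2l+1}\quad(l\ge1),\qquad
-\nu_l=(2|l|-1)\,\frac{\nu'+(2|l|-2)\omega}{2|l|-1}\quad(l\le-2).
$$

By (E.4), their sum $E(w)$ converges uniformly and satisfies $|E(w)|\le Kw_*/Q$. Equation (E.5) becomes

$$
w=\frac{hv-E(w)}{\mathcal C_s(j\nu)\,\hat\phi(\nu)} .
$$

The right side is continuous in $w$. For large $Q$, its modulus is at most $(2\pi+Kw_*/Q)/\phi_0\le w_*$. Brouwer's fixed point theorem gives a solution in the disc $|w|\le w_*$.

The corresponding loop has no stable two-reset response at $\omega$, which is the required contradiction. All lower bounds imposed on $Q$ depend only on $\Omega$. ∎
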